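# Scoring dynamic probabilistic forecasts for sequential decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecast of a trajectory is often used for a sequence of decisions, each taken after more of the trajectory has been seen. The quality of these decisions depends on how the forecast describes the arrival of information. The Wasserstein distance ignores this, and a forecast can have the ideal long term Energy Score while its user loses a fixed amount per step.

We construct one bounded, strictly proper scoring rule, defined for all distributions of paths, whose divergence controls all Lipschitz multistage decision problems at once. For every fixed horizon, a divergence $\delta$ implies an error of at most $\sqrt{d\delta}$ on their values, up to logarithmic factors, where $d$ is the dimension of the observations. The square root is optimal. Without stationarity, the long term score then bounds the long term regret of every such user, and an ideal score implies average convergence to the ideal forecast in nested distance. We also prove that no proper scoring rule that is stable in nested distance gives such a guarantee, at any rate.

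**Keywords:** dynamic probabilistic forecast; scoring rules; multistage decisions; adapted Wasserstein distance; chaining.

## 1 Introduction

Proper scoring rules are the standard way to evaluate probabilistic forecasts (Gneiting and Raftery, 2007). Modeste, Dombry and Fougères, cited below as MDF, justified their use in a non-stationary environment, with sequential decision making as a motivation. They showed that the long term score is minimal exactly when the average divergence from the ideal forecast vanishes. For the Energy Score, under uniform integrability, this is equivalent to a vanishing average Wasserstein distance. This leaves open whether a forecast that scores well is good for sequential decisions. The value of a multistage problem is not continuous for the Wasserstein distance. It is continuous for the stronger nested, or adapted, distance (Pflug and Pichler, 2012; Backhoff-Veraguas et al., 2020).

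For one-stage decisions, guarantees valid for all users have been studied in depth, see e.g. Kleinberg et al. (2023). With several stages, the logarithmic score gives a guarantee through Pinsker's inequality. But it needs densities, and it is infinite for an ensemble or a scenario tree when the truth is continuous. Scores designed for paths have been built from signatures (Bonnier and Oberhauser, 2021). Higher order embeddings detect the flow of information (Salvi et al., 2021; Bonnier et al., 2023), but they compare two distributions and do not score a forecast against one observation. The closest work is that of Chambers and Lambert (2021), who use nested menus to make truthful reporting of dynamic beliefs strictly optimal. It is a qualitative forerunner of our construction. We know of no earlier bounded score that controls all multistage problems at a polynomial rate.

Section 2 introduces forecasts of paths and planning problems. In Section 3, Theorem 1 gives a bounded score that controls all Lipschitz planning problems with the exponent $1/2$. This exponent is already optimal for a single binary event, so neither the horizon nor the dimension degrades it. Theorem 2 shows that every proper score that is stable in nested distance fails on one fixed two-stage problem. Section 4 gives three applications: a bound on the long term regret of users, an interpretation in nested distance, and a forecaster that attains the guarantee for every stationary process. The proofs are in Section 5, and Appendix A treats measurability.

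## 2 Dynamic forecasts and sequential decisions

### 2.1 Mathematical models

Let $\mathcal Y=[0,1]^d$ and fix a horizon $T\ge1$. All cubes carry the supremum norm. A *level-$k$ cell* is an element of the dyadic partition of a cube into cubes of side $2^{-k}$. We write $\mathcal P=\mathcal P(\mathcal Y^T)$ for the set of Borel probability measures on paths, with its usual σ-field, and $y_{\le t}=(y_1,\dots,y_t)$. We use the two models of MDF, with a path as the quantity to forecast and with past outcomes observed.

**Model 1.** A $\mathcal Y$-valued sequence $(Y_n)$ and a $\mathcal P$-valued sequence $(F_n)$ are adapted to a filtration $(\mathcal F_n)$. The forecast $F_n$ concerns $\mathbf Y_n=(Y_{n+1},\dots,Y_{n+T})$. The ideal forecast is $F_n^*=\mathcal L(\mathbf Y_n\mid\mathcal F_n)$.

**Model 2.** In addition, $(Y_n)_{n\in\mathbb Z}$ is strictly stationary. The σ-field $\mathcal F_n$ is generated by $(Y_k)_{k\le n}$ and possibly by a randomization independent of the process.

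**Definition 1.** A *planning problem* consists of finite action sets $A_0,\dots,A_{T-1}$ and a Borel cost
$$u:A_0\times\dots\times A_{T-1}\times\mathcal Y^T\to[0,1].$$
A *policy* $\pi$ is a family of Borel maps $\pi_t:\mathcal Y^t\to A_t$, where $\pi_0$ is a constant. Its cost is $u^\pi(y)=u(\pi_0,\pi_1(y_1),\dots,\pi_{T-1}(y_{\le T-1});y)$. The *value* under $G\in\mathcal P$ is
$$V_u(G)=\inf_\pi\int u^\pi\,dG .$$
We denote by $\mathcal U_m$ the class of problems with $|A_t|\le m$ for all $t$ and with a cost that is 1-Lipschitz in $y$.

A problem is *idle before $t$* if $A_0,\dots,A_{t-1}$ are singletons. For such a problem and $a\in A_t$, freezing the action at time $t$ gives a problem $u_a$ that is idle before $t+1$. We write $G_x$ for the conditional law of the whole path given $y_{\le t}=x$. The next lemma is standard dynamic programming, see Appendix A.

**Lemma 1.** *Each problem $u$ has policies $\pi^F$, optimal under $F$, such that $(F,y)\mapsto\pi_t^F(y_{\le t})$ is Borel. Let $u$ be idle before $t<T$, and let $X$ denote the first $t$ coordinates of a path with law $G$. Then, whenever $G(X\in B)>0$,*
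$$V_u\big(G(\cdot\mid X\in B)\big)=\mathbb E[V_u(G_X)\mid X\in B],\tag{1}$$
*and*
$$V_u(G)=\mathbb E\Big[\min_{a\in A_t}V_{u_a}(G_X)\Big].\tag{2}$$

We now describe the user of a dynamic forecast.

**Definition 2.** The *planner* starts a copy of the problem $u$ at each time $n$. At time $n+t$, for $0\le t<T$, it substitutes its past actions and $Y_{n+1},\dots,Y_{n+t}$ into $u$. It then takes as $a_t$ the first action of an optimal policy for the remaining problem under the latest forecast $F_{n+t}$. Its realized cost is $C_n=u(a_0,\dots,a_{T-1};\mathbf Y_n)$.

The benchmark for $C_n$ is $V_u(F_n^*)$. This is the smallest conditional expected cost for someone who knows the law of the process, the information $\mathcal F_n$, and the later outcomes as they arrive.

Finally, we recall the nested distance in the recursive form of Pflug and Pichler (2012). Let $\mathcal Z_0$ be a point. Let $\mathcal Z_s=\mathcal P(\mathcal Y\times\mathcal Z_{s-1})$ carry the Wasserstein distance $W_1$ built on the sum metric. This space is compact, with diameter at most $s$. Define $I_s:\mathcal P(\mathcal Y^s)\to\mathcal Z_s$ by letting $I_s(F)$ be the law under $F$ of
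$$\big(y_1,\ I_{s-1}(\mathcal L(y_2,\dots,y_s\mid y_1))\big).$$
The nested distance is $\mathcal{AW}(F,G)=W_1(I_T(F),I_T(G))$.

### 2.2 Examples

**Example 1.** Optimal stopping problems with Lipschitz payoffs belong to $\mathcal U_2$ after rescaling. Suppose that the actions lie in $[0,1]^p$ and that the cost is also Lipschitz in the actions, as in many hedging or inventory problems. The problem is then approximated within $O(\varepsilon)$ by one with $m$ actions, where $\log m=O(p\log(1/\varepsilon))$. Our bounds depend on $m$ only through $\log m$, so they cover this case.

**Example 2.** Let $T\ge2$ and $\tau(y)=2y_2^{(1)}-1$, where $y_2^{(1)}$ is the first coordinate of $y_2$. At time 0 the user may pay a fee ($a_0=1$) or decline ($a_0=0$). The fee buys a bet $a_1\in\{-1,1\}$ on $\tau$, to be placed at time 1. The cost is
$$u^\circ=\frac12+\frac{a_0}{4}\Big(\frac1{24}-a_1\tau(y)\Big).$$
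Let the $Y_n$ be independent and uniform, with their natural filtration. The ideal forecast is the uniform law $\lambda$ on $\mathcal Y^T$. The bet is worthless and $V_{u^\circ}(\lambda)=1/2$.

For a Borel map $\sigma:\mathcal Y\to\{-1,1\}$, let $F_\sigma$ have density $1+\frac14\sigma(y_1)\tau(y)$. Under $F_\sigma$, the conditional mean of $\tau$ given $y_1$ is $\sigma(y_1)/12$. Hence $V_{u^\circ}(F_\sigma)=1/2-1/96$. A planner who receives forecasts of this form always pays the fee, and its long term regret is $1/96$.

## 3 Scoring rules for sequential decisions

### 3.1 Background on scoring rules

A scoring rule on $\mathcal Q\subset\mathcal P$ is a measurable map $S:\mathcal Q\times\mathcal Y^T\to\mathbb R$ such that $S(F,\cdot)$ is $G$-integrable for all $F,G\in\mathcal Q$. We write
$$\overline S(F,G)=\int S(F,y)\,dG(y),\qquad \mathbf{div}_S(F,G)=\overline S(F,G)-\overline S(G,G).$$
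The rule is proper if the divergence is nonnegative. It is strictly proper if, moreover, the divergence vanishes only for $F=G$.

Every decision problem induces a proper score (Grünwald and Dawid, 2004). The *score induced by* a planning problem $u$ is $S(F,y)=u^{\pi^F}(y)$. It satisfies $\overline S(G,G)=V_u(G)$.

**Example 3.** If $\sigma_n$ oscillates faster and faster, then $F_{\sigma_n}\to\lambda$ weakly. The divergence tends to 0 for the Energy Score and for every kernel score with a continuous kernel. In Example 2, the dynamic forecast $(F_{\sigma_n})$ therefore has the ideal long term score, although its user has regret $1/96$.

**Example 4.** Scoring the conditional laws does not repair this. For $d=1$, let $S$ be the sum of the CRPS of the $T$ one-step conditional laws of $F$ along the observed path. Let $E\subset\mathcal Y$ occupy a fraction $\eta<1/2$ of each level-$k$ cell, and consider the density
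$$\Big(\eta+\frac{1-\eta}{\eta}\mathbb 1_E(y_1)\Big)\Big(1+\frac14\mathbb 1_E(y_1)\tau(y)\Big).$$
Its divergence from $\lambda$ is at most $4^{-k}+\eta$. It gives $\{y_1\in E\}$ a probability above $1/2$, so the planner still pays the fee.

### 3.2 A score for all planning problems

Let $\mathcal T_k$ be the set of laws carried by the centres of the level-$k$ cells of $\mathcal Y^T$ that give each centre a positive rational weight. The countable set $\mathcal T=\bigcup_k\mathcal T_k$ consists of finite scenario trees. Our main result is the following.

**Theorem 1.** *For all $d,T\ge1$ there is a strictly proper scoring rule $S:\mathcal P\times\mathcal Y^T\to[0,1]$ with the following properties.*

*(i) For all $F,G\in\mathcal P$, $m\ge2$ and $\delta\in(0,1]$,*
$$\sup_{u\in\mathcal U_m}|V_u(F)-V_u(G)|\le\Big(30\log\frac m\delta\Big)^{2T}\sqrt{d\,\big(\mathbf{div}_S(F,G)+\delta\big)}.\tag{3}$$

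*(ii) For every $G\in\mathcal P$, $\inf_{F\in\mathcal T}\mathbf{div}_S(F,G)=0$.*

Nothing is assumed on $F$ and $G$. They may be mutually singular, and their conditional laws may depend on the past in an arbitrary measurable way. Part (ii) shows that finite scenario trees can score almost ideally, which is impossible for the logarithmic score.

Taking $\delta=\mathbf{div}_S(F,G)$ in (3) gives an error of order $\sqrt\delta$, up to logarithms. The exponent cannot be improved.

**Proposition 1.** *For every proper scoring rule on $\mathcal P$ with values in $[0,1]$ and every $n\ge1$, there are $F,G\in\mathcal P$ and $u\in\mathcal U_2$ such that $\mathbf{div}_S(F,G)\le2/n^2$ and $|V_u(F)-V_u(G)|=1/n$.*

**Remark 1.** The score of Theorem 1 asks the forecaster to describe what it has learned at each stage by a sequence of messages, and to forecast these messages in advance. Successive messages are charged geometrically decreasing prices per bit. At price $\theta$, an optimal message leaves an uncertainty of order $\sqrt\theta$ on the value of every problem, since otherwise a few more bits would pay for themselves. Priced messages are familiar from entropy-constrained quantization (Chou et al., 1989) and rational inattention (Sims, 2003). The scales are combined by chaining (Dudley, 1967). A similar use of scales gives nearly square root rates in nested Monte Carlo (Syed and Wang, 2023).

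**Remark 2.** The construction uses very large finite sets, and we do not claim that $S$ can be computed efficiently. The power of the logarithm in (3) has not been optimized.

One might hope for a score that also tolerates small errors in nested distance.

**Definition 3.** A proper scoring rule on $\mathcal Q$ is *stable* if $\mathbf{div}_S(F_n,G_n)\to0$ whenever $F_n,G_n\in\mathcal Q$ converge in nested distance to the same element of $\mathcal Q$.

This is a weak requirement. It holds for continuous kernel scores and for all scores satisfying the Lipschitz condition (A3) of MDF. It does not ask for any continuity in the weak topology, so the argument of Example 3 is not available. The conclusion of that example holds nevertheless.

**Theorem 2.** *Let $T\ge2$, and let $\mathcal Q$ contain all laws with a density bounded away from $0$ and $\infty$. For every stable proper scoring rule $S$ on $\mathcal Q$, bounded or not, the forecasts of Example 2 satisfy*
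$$\inf_\sigma\mathbf{div}_S(F_\sigma,\lambda)=0 .$$

Thus no stable score controls even the single value $V_{u^\circ}$. In particular, no distance that metrizes the nested topology, and no power of such a distance, is the divergence of a scoring rule.

## 4 Applications to dynamic forecasts

In this section $S$ is the score of Theorem 1. The long term excess score of a dynamic forecast is
$$\overline\Delta=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big(S(F_i,\mathbf Y_i)-S(F_i^*,\mathbf Y_i)\big).$$

### 4.1 Long term regret of the users

This single number bounds the regret of all users, with no stationarity or mixing assumption.

**Theorem 3.** *In Model 1, let $m\ge2$ and $u\in\mathcal U_m$. Almost surely, $\overline\Delta\ge0$ and, for all $\delta\in(0,1]$,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big(C_i-V_u(F_i^*)\big)\le2T\Big(30\log\frac m\delta\Big)^{2T}\sqrt{d\,(\overline\Delta+\delta)} .$$
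*In particular, the left-hand side is at most $0$ on the event $\{\overline\Delta=0\}$.*

### 4.2 Interpretation in nested distance

Theorem 2 of MDF is an equivalence between average divergence and average Wasserstein distance. For the nested distance, the useful implication can be achieved and the equivalence cannot.

**Theorem 4.** *(i) In Model 1, almost surely on $\{\overline\Delta=0\}$,*
$$\frac1n\sum_{i=1}^n\mathcal{AW}(F_i,F_i^*)\to0 .$$

*(ii) Let $T$ and $\mathcal Q$ be as in Theorem 2. No proper scoring rule $S'$ on $\mathcal Q$ satisfies, for all sequences $(F_n)$ and $(G_n)$ in $\mathcal Q$,*
$$\frac1n\sum_{i=1}^n\mathbf{div}_{S'}(F_i,G_i)\to0\iff\frac1n\sum_{i=1}^n\mathcal{AW}(F_i,G_i)\to0 .$$

### 4.3 A universal forecaster

Since $S$ is bounded, it can be minimized by prediction with expert advice, in the manner of Györfi et al. (1999).

**Theorem 5.** *There is a randomized rule that computes $F_n\in\mathcal T$ from $Y_1,\dots,Y_n$ and achieves $\overline\Delta=0$ almost surely in every instance of Model 2.*

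By Theorems 3 and 4, this forecaster is asymptotically optimal for every Lipschitz planning problem, and it converges on average to the ideal forecast in nested distance. Consistent estimation in nested distance from independent paths is due to Backhoff et al. (2022). Here a single trajectory of an arbitrary stationary process is observed.

## 5 Proofs

### 5.1 Proofs of Section 3

Fix an integer $j\ge1$ and put $\theta_k=4^{-k}$. For a finite family $(\ell_r)_{r\in R}$ of planning problems, we call $r$ a *report* and define
$$\operatorname{reg}(r,G)=V_{\ell_r}(G)-\min_{r'\in R}V_{\ell_{r'}}(G).$$
By duplicating actions, we may always assume that the $\ell_r$ have the same action sets.

**Definition 4.** Let $1\le t\le T$ and $\gamma\ge1$. The family $(\ell_r)$ is a *$\gamma$-certificate at time $t$* if the following two conditions hold.

- Each $\ell_r$ is idle before $t$ and depends on $y$ only through its level-$j$ cell.
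- If $\delta\ge\theta_j$ and some report $r$ satisfies $\operatorname{reg}(r,G)\le\delta$ and $\operatorname{reg}(r,G')\le\delta$, then
$$|V_u(G)-V_u(G')|\le\gamma\sqrt\delta\quad\text{for all }u\in\mathcal U_{2^j}\text{ idle before }t .$$

We construct certificates by backward induction on $t$. Below, KL denotes relative entropy and TV total variation distance.

**Lemma 2.** *There is a $4\sqrt{jdT}$-certificate at time $T$.*

*Proof.* There are $b=2^{jdT}$ level-$j$ cells. Put $n=4^jb$ and $N=n+b$. Let $R$ be the set of probability vectors on the cells whose entries are positive multiples of $1/N$. Set
$$\ell_q(y)=\frac{-\log q(\text{cell of }y)}{\log N}\in[0,1].$$

Let $p$ be the vector of cell probabilities of $G$. The integers $\lfloor np_c\rfloor+1$ have sum at most $N$, so some $q'\in R$ satisfies $q'\ge np/N$. Then $\mathrm{KL}(p\|q')\le\log(N/n)\le\theta_j$. Hence, if $\operatorname{reg}(q,G)\le\delta$ and $\delta\ge\theta_j$,
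$$\mathrm{KL}(p\|q)\le(1+\log N)\,\delta\le4jdT\delta .$$
If the same holds for $G'$, Pinsker's inequality gives $\mathrm{TV}(p,p')\le2\sqrt{2jdT\delta}$. A problem idle before $T$ involves no decision, so $V_u(G)=\int u\,dG$. Rounding to the centres of the cells,
$$|V_u(G)-V_u(G')|\le\mathrm{TV}(p,p')+2^{-j}\le4\sqrt{jdT\delta}.\qquad\square$$

The next lemma is the heart of the proof. Each stage costs a factor polynomial in $j$ and leaves the exponent of $\delta$ unchanged.

**Lemma 3.** *Let $1\le t<T$. If there is a $\gamma$-certificate at time $t+1$, then there is an $80j^2\gamma$-certificate at time $t$.*

*Proof.* Let $(\ell_r)_{r\in R}$ be the given certificate, and let reg refer to it. For each $r$ choose $G^r\in\mathcal P$ with $\operatorname{reg}(r,G^r)\le\inf_G\operatorname{reg}(r,G)+\theta_j$. For every $G$ and every $u'\in\mathcal U_{2^j}$ idle before $t+1$, Definition 4 gives
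$$|V_{u'}(G)-V_{u'}(G^r)|^2\le\gamma^2\big(\operatorname{reg}(r,G)+\theta_j\big).\tag{4}$$

*Step 1: the new reports.* A *codebook* $D$ consists of:

- finite alphabets $B_1,\dots,B_j$;
- a positive probability $q$ on the set of words $w=(w_1,\dots,w_j)\in B_1\times\dots\times B_j$;
- maps $r_k:B_1\times\dots\times B_k\to R$, for $1\le k\le j$.

For a word $w$ and a vector $v\in[0,1]^R$, define
$$\operatorname{price}(w)=\sum_{k=1}^j\theta_k\log\frac1{q(w_k\mid w_{<k})},\qquad \Psi_D(v)=\min_w\Big\{\operatorname{price}(w)+\sum_{k=1}^jv_{r_k(w_{\le k})}\Big\}.$$
Associate with $D$ the following problem. At time $t$, choose a word $w$ and pay its price. Then play the $j$ problems $\ell_{r_k(w_{\le k})}$ in parallel and pay the sum of their costs. By (2), its value is
$$L(D,G)=\mathbb E\big[\Psi_D(v(X))\big],\qquad v_r(x)=V_{\ell_r}(G_x),$$
where $X$ denotes the first $t$ coordinates under $G$. Let $L^*(G)$ be the infimum of $L(D,G)$ over all codebooks.

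We now reduce to finitely many codebooks with bounded costs. A codebook with a single word has $\Psi_D\le j$ everywhere. The infimum defining $L^*$ can therefore be restricted to codebooks with $\min_v\Psi_D(v)\le j$. Each $\Psi_D$ is $j$-Lipschitz for the supremum norm, so these codebooks satisfy $0\le\Psi_D\le2j$. By the Arzelà–Ascoli theorem, a finite set $R'$ of them satisfies
$$\min_{D\in R'}L(D,G)\le L^*(G)+\theta_j\quad\text{for all }G .$$
For $D\in R'$, a word of price above $2j$ never attains the minimum in $\Psi_D$. We remove such words from the action set. This leaves the value unchanged and bounds the total cost by $3j$. Dividing the cost by $3j$ gives a planning problem $\ell'_D$. The family $(\ell'_D)_{D\in R'}$ satisfies the first condition of Definition 4.

To check the second, let $\delta\ge\theta_j$, and let $D\in R'$ have regret at most $\delta$ in this new family under both $G$ and $G'$. Then
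$$L(D,G)-L^*(G)\le3j\delta+\theta_j\le4j\delta,\tag{5}$$
and likewise for $G'$. Let $M=M(X)$ be the first word attaining $\Psi_D(v(X))$, and let $p$ be its law under $G$. Denote by $p_k$ and $q_k$ the laws of the first $k$ letters under $p$ and $q$. The next two steps compare $D$ with modified codebooks.

*Step 2: the law of the word is close to $q$.* Replace $q$ by $(1-s)p+sq$, keep using the word $M$, and let $s\downarrow0$. By (5), the saving on the expected price is at most $4j\delta$:
$$\sum_{k=1}^j\theta_k\,\mathbb E\Big[\log\frac{p(M_k\mid M_{<k})}{q(M_k\mid M_{<k})}\Big]\le4j\delta .$$
Each expectation is nonnegative and $(\theta_k)$ decreases. The chain rule yields
$$\mathrm{KL}(p_k\|q_k)\le4j\delta/\theta_k,\qquad1\le k\le j.\tag{6}$$

*Step 3: the word nearly determines every continuation value.* Fix $u\in\mathcal U_{2^j}$ idle before $t$. Define
$$Z_a=V_{u_a}(G_X),\qquad\xi=\min_{a\in A_t}Z_a,\qquad f_k(w)=\min_{a\in A_t}V_{u_a}\big(G^{r_k(w_{\le k})}\big),$$
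and $f_0=0$. By (2), $V_u(G)=\mathbb E[\xi]$. The functions $f_k$ depend on $D$ and $u$, but not on $G$. We claim that
$$\mathbb E\big[(\xi-f_k(M))^2\big]\le8j\gamma^2(\delta+\theta_k),\qquad0\le k\le j.\tag{7}$$

The case $k=0$ is trivial. For $k\ge1$, write $\rho=r_k(M_{\le k})$, and let $\alpha$ be the first action that maximizes $|Z_a-V_{u_a}(G^\rho)|$. Let $J$ be the pair formed by $\alpha$ and the level-$j$ cell of $[0,1]$ containing $Z_\alpha$. Then $J$ is a function of $X$ with at most $4^j$ values. Let $\Gamma$ be the conditional law of the path given $(M_{\le k},J)$.

Modify the codebook as follows. Append $J$ to the $k$-th letter, and give this new component an independent uniform probability. At level $k$, use a report $\rho'$ with $\operatorname{reg}(\rho',\Gamma)=0$. Keep the reports at all other levels. The price increases by at most $\theta_k\log4^j\le2j\theta_k$. By (1), the rest of the expected cost decreases by
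$$\mathbb E[v_\rho(X)-v_{\rho'}(X)]=\mathbb E[\operatorname{reg}(\rho,\Gamma)].$$
Hence (5) implies
$$\mathbb E[\operatorname{reg}(\rho,\Gamma)]\le4j\delta+2j\theta_k.\tag{8}$$

On each atom of $(M_{\le k},J)$, the action $\alpha$ is constant and $Z_\alpha$ stays in an interval of length $2^{-j}$. By (1), the mean of $Z_\alpha$ on this atom is $V_{u_\alpha}(\Gamma)$. Therefore
$$|\xi-f_k(M)|\le|Z_\alpha-V_{u_\alpha}(G^\rho)|\le2^{-j}+|V_{u_\alpha}(\Gamma)-V_{u_\alpha}(G^\rho)| .$$
Squaring and using (4) and (8), we get
$$\mathbb E\big[(\xi-f_k(M))^2\big]\le2\theta_j+2\gamma^2(4j\delta+2j\theta_k+\theta_j).$$
Since $\theta_j\le\theta_k$ and $\gamma\ge1$, this proves (7).

*Step 4: chaining.* Steps 2 and 3 also apply to $G'$, with the same $q$ and the same functions $f_k$. Let $p'$ be the law of its word. The increment $g_k=f_k-f_{k-1}$ depends only on the first $k$ letters. By (7) and $\theta_{k-1}=4\theta_k$, its norm in both $L^2(p)$ and $L^2(p')$ is at most $3\gamma\sqrt{8j(\delta+\theta_k)}$.

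Let $h_k=\|\sqrt{p_k}-\sqrt{p'_k}\|_2$. We have $h_k^2\le2$. Since $\|\sqrt{p_k}-\sqrt{q_k}\|_2^2\le\mathrm{KL}(p_k\|q_k)$, inequality (6) also gives $h_k^2\le16j\delta/\theta_k$. Thus $(\delta+\theta_k)h_k^2\le18j\delta$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_pg_k-\mathbb E_{p'}g_k|\le h_k\big(\|g_k\|_{L^2(p)}+\|g_k\|_{L^2(p')}\big)\le6\gamma\sqrt{8j\cdot18j\delta}=72j\gamma\sqrt\delta .$$
Finally, (7) with $k=j$ gives $|V_u(G)-\mathbb E_pf_j|\le4\gamma\sqrt{j\delta}$, and likewise for $G'$. Since $f_j=g_1+\dots+g_j$,
$$|V_u(G)-V_u(G')|\le\big(72j^2+8\sqrt j\big)\gamma\sqrt\delta\le80j^2\gamma\sqrt\delta.\qquad\square$$

*Proof of Theorem 1.* For each $j$, Lemmas 2 and 3 give a $\gamma_j$-certificate $(\ell_r)$ at time 1, with
$$\gamma_j=4\sqrt{jdT}\,(80j^2)^{T-1}.$$
Let $u^{(j)}$ be the problem "choose $r$ at time 0, then play $\ell_r$". Let $S_j$ be the score it induces, with the policies of Appendix A. Define
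$$S=\sum_{j\ge1}\frac{S_j}{j(j+1)} .$$
This is a measurable proper score with values in $[0,1]$, and $\mathbf{div}_{S_j}\le2j^2\,\mathbf{div}_S$.

(i) Take $j=\lceil\log_2(m/\delta)\rceil$. Then $m\le2^j$, $\theta_j\le\delta$ and $j\le3\log(m/\delta)$. Let $r$ be the report chosen under $F$ in $u^{(j)}$. We have $\operatorname{reg}(r,F)=0$. Since $\overline S_j(F,G)\ge V_{\ell_r}(G)$, we also have $\operatorname{reg}(r,G)\le\mathbf{div}_{S_j}(F,G)$.

For $u\in\mathcal U_m$, write $V_u=\min_{a\in A_0}V_{u_a}$, where each $u_a$ is idle before 1. Applying the certificate to each $u_a$ gives
$$|V_u(F)-V_u(G)|\le\gamma_j\sqrt{2j^2(\mathbf{div}_S(F,G)+\delta)}\le\sqrt T\,(80j^2)^T\sqrt{d\,(\mathbf{div}_S(F,G)+\delta)} .$$
As $\sqrt T\le(5/4)^T$, this proves (3). If the divergence is zero, letting $\delta\to0$ shows that $F$ and $G$ agree on Lipschitz functions. Hence $S$ is strictly proper.

(ii) Let $G^{[k]}$ be the image of $G$ under rounding to the centres of the level-$k$ cells. Choose $F^{[k]}\in\mathcal T_k$ with $\mathrm{TV}(F^{[k]},G^{[k]})\le1/k$. Fix $j\le k$. By Appendix A, $S_j(F^{[k]},\cdot)$ is constant on level-$k$ cells. So, for any policy $\pi$ that depends only on level-$k$ cells,
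$$\overline S_j(F^{[k]},G)\le V_{u^{(j)}}(F^{[k]})+\frac1k\le\int(u^{(j)})^\pi\,dG+\frac2k .$$
The optimal policy under $G$ consists of finitely many finite-valued Borel maps. It therefore agrees with such a policy $\pi$ outside a set whose $G$-probability tends to 0 as $k\to\infty$. Thus $\mathbf{div}_{S_j}(F^{[k]},G)\to0$ for each $j$, and dominated convergence concludes. $\square$

*Proof of Proposition 1.* Let $P_s$ give mass $s$ to the path $\mathbf 1$ and mass $1-s$ to the path $\mathbf 0$. Put $b(s)=S(P_s,\mathbf 1)-S(P_s,\mathbf 0)\in[-1,1]$. Then
$$\mathbf{div}_S(P_s,P_{s'})+\mathbf{div}_S(P_{s'},P_s)=(s'-s)(b(s)-b(s')).$$
The sum of these terms over the $n$ pairs $(i/n,(i+1)/n)$ is at most $2/n$. One pair therefore has divergence at most $2/n^2$. Take $u(y)=y_1^{(1)}$. $\square$

*Proof of Theorem 2.* Subtracting $S(\lambda,\cdot)$ does not change the divergence, so we assume $S(\lambda,\cdot)=0$. Put $H(G)=\overline S(G,G)$. Then $H\le0$ and $\overline S(F,\lambda)=\mathbf{div}_S(F,\lambda)$. Suppose that
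$$c=\inf_\sigma\mathbf{div}_S(F_\sigma,\lambda)>0 .$$
Let $G_\sigma$ have density $g_\sigma=1+\frac12\sigma(y_1)\tau(y)$, so that $F_\sigma=(\lambda+G_\sigma)/2$. We have
$$0\ge2H(F_\sigma)=\overline S(F_\sigma,\lambda)+\overline S(F_\sigma,G_\sigma)\ge c+H(G_\sigma).$$
Thus $H(G_\sigma)\le-c$ for every $\sigma$.

The maps $\sigma$, taken modulo null sets, form a complete metric space for the distance $|\{\sigma\ne\sigma'\}|$, where $|\cdot|$ is Lebesgue measure. The function $\sigma\mapsto H(G_\sigma)=\inf_F\overline S(F,G_\sigma)$ is an infimum of continuous functions. It is therefore upper semicontinuous, and it is bounded above. By Ekeland's variational principle (Ekeland, 1974), there is a $\sigma$ such that
$$H(G_{\sigma'})\le H(G_\sigma)+c\,|\{\sigma\ne\sigma'\}|\quad\text{for all }\sigma'.\tag{9}$$
We contradict (9) by changing the sign of $\sigma$ on a small, finely spread set.

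Write $G=G_\sigma$, $g=g_\sigma$ and $\varepsilon=c/8$. By stability, there is $\beta>0$ such that $\mathbf{div}_S(P,P')\le\varepsilon$ whenever $P,P'\in\mathcal Q$ are both within nested distance $\beta$ of $G$, or both within $\beta$ of $\lambda$. Fix $\eta\in(0,1)$ with $T\eta<\beta$. Let $E_k\subset\mathcal Y$ occupy a fraction $\eta$ of each level-$k$ cell. Let $\sigma_k$ equal $-\sigma$ on $E_k$ and $\sigma$ elsewhere. Coupling the first coordinates identically shows that $\mathcal{AW}(G_{\sigma_k},G)\le T\eta<\beta$.

The functions $w_k(y)=\mathbb 1_{E_k}(y_1)/\eta$ tend to 1 in the weak-* topology of $L^\infty$. For $P\in\{G,\lambda\}$, the probability $w_kP$ has the same conditional laws given $y_1$ as $P$. Hence $I_T(w_kP)\to I_T(P)$ weakly, that is, $\mathcal{AW}(w_kP,P)\to0$. For $0<s<1$, the mixture $P_{k,s}=(1-s)w_kP+sP$ belongs to $\mathcal Q$ and satisfies $\mathcal{AW}(P_{k,s},P)\le\mathcal{AW}(w_kP,P)$.

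Put $\phi_k=S(G_{\sigma_k},\cdot)$ and $\phi=S(G,\cdot)$. For large $k$ and all $s$, propriety and stability give
$$\int(\phi_k-\phi)\,dG_{k,s}\le\mathbf{div}_S(G_{\sigma_k},G_{k,s})\le\varepsilon,\qquad-\int\phi_k\,d\lambda_{k,s}\le\mathbf{div}_S(\lambda,\lambda_{k,s})\le\varepsilon .$$
Let $s\downarrow0$, and note that $\int\phi\,w_kg\,d\lambda\to H(G)\le-c$. For large $k$ we obtain
$$\int\phi_kw_kg\,d\lambda\le-c+2\varepsilon,\qquad\int\phi_kw_k\,d\lambda\ge-\varepsilon .$$
Now $g_{\sigma_k}-g=2\eta\,w_k(1-g)$, and $H(G)\le\int\phi_kg\,d\lambda$ by propriety. Therefore
$$H(G_{\sigma_k})-H(G)\ge\int\phi_k(g_{\sigma_k}-g)\,d\lambda\ge2\eta(c-3\varepsilon)=\tfrac54c\eta .$$
This contradicts (9). $\square$

### 5.2 Proofs of Section 4

As in MDF, we first replace scores by divergences. The difference $S(F_i,\mathbf Y_i)-S(F_i^*,\mathbf Y_i)$ is bounded and $\mathcal F_{i+T}$-measurable. Its conditional mean given $\mathcal F_i$ is $\mathbf{div}_S(F_i,F_i^*)$. The strong law for bounded martingale differences, applied on each residue class modulo $T$, gives
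$$\frac1n\sum_{i=1}^n\big(S(F_i,\mathbf Y_i)-S(F_i^*,\mathbf Y_i)-\mathbf{div}_S(F_i,F_i^*)\big)\to0\quad\text{a.s.}\tag{10}$$
In particular $\overline\Delta\ge0$ almost surely.

*Proof of Theorem 3.* Let $e_i$ be the right-hand side of (3) for the pair $(F_i,F_i^*)$. Let $u^{n,t}$ be the problem that remains at time $n+t$ in the copy started at time $n$. We regard it as an element of $\mathcal U_m$ that ignores its last $t$ stages. Put $K_{n,t}=V_{u^{n,t}}(F^*_{n+t})$. Then $K_{n,0}=V_u(F_n^*)$ and $K_{n,T}=C_n$.

Let $a$ be the planner's action at time $n+t$, and let $\pi$ be the optimal policy for $u^{n,t}_a$ under $F^*_{n+t}$. Once $Y_{n+t+1}$ is substituted, $\pi$ becomes an $\mathcal F_{n+t+1}$-measurable policy for $u^{n,t+1}$. Its expected cost given $\mathcal F_{n+t+1}$ is thus at least $K_{n,t+1}$. Conditioning on $\mathcal F_{n+t}$,
$$\mathbb E[K_{n,t+1}\mid\mathcal F_{n+t}]\le V_{u_a^{n,t}}(F^*_{n+t})\le V_{u_a^{n,t}}(F_{n+t})+e_{n+t}\le K_{n,t}+2e_{n+t}.$$
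Here we used (3) twice, together with the optimality of $a$ under $F_{n+t}$.

For fixed $t$, the variables $K_{n,t+1}-\mathbb E[K_{n,t+1}\mid\mathcal F_{n+t}]$ are bounded martingale differences in $n$. Their averages tend to 0 almost surely. Summing over $t$ shows that the long term regret is at most $2T\limsup_n\frac1n\sum_{i\le n}e_i$. Jensen's inequality and (10) conclude. $\square$

The next lemma expresses the known fact that decision problems separate nested distributions, compare Chambers and Lambert (2021). We prove it in the form needed here.

**Lemma 4.** *We have $|V_u(F)-V_u(G)|\le\mathcal{AW}(F,G)$ for all $u\in\bigcup_m\mathcal U_m$. Conversely, if $V_u(F_n)-V_u(G_n)\to0$ for all these $u$, then $\mathcal{AW}(F_n,G_n)\to0$.*

*Proof.* By rescaling, we may allow all real Lipschitz costs. For a problem $u$ of horizon $s$, let $u_{a,x}$ be the problem that remains after the action $a_0=a$ and the observation $y_1=x$. Define $\widetilde V_u$ on $\mathcal Z_s$ by $\widetilde V_u=u$ if $s=0$, and otherwise by
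$$\widetilde V_u(z)=\min_a\int\widetilde V_{u_{a,x}}(z')\,z(dx,dz').$$
By induction, $V_u=\widetilde V_u\circ I_s$, and the Lipschitz constant of $\widetilde V_u$ is at most that of $u$. This gives the first claim.

We show by induction that the functions $\widetilde V_u$ separate the points of $\mathcal Z_s$. Consider the integrands $(x,z')\mapsto\widetilde V_{u_{a,x}}(z')$. They include the Lipschitz functions of $x$, and they separate the points of $\mathcal Y\times\mathcal Z_{s-1}$ by the induction hypothesis. They form a convex cone, since two problems can be played in parallel. This cone is closed under minima: this is clear for $s=1$, and for $s>1$ the next action can select one of two problems. Its differences therefore form a vector lattice, which is dense in $C(\mathcal Y\times\mathcal Z_{s-1})$ by the Stone–Weierstrass theorem. The integrals of these functions, which are values of problems idle before 1, thus separate $\mathcal Z_s$.

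Under the hypothesis of the second claim, every limit point of $(I_T(F_n),I_T(G_n))$ in the compact space $\mathcal Z_T^2$ therefore lies on the diagonal. $\square$

*Proof of Theorem 4.* (i) By (3) and Lemma 4, for each $\varepsilon>0$ there is $\eta>0$ such that $\mathbf{div}_S(F,G)\le\eta$ implies $\mathcal{AW}(F,G)\le\varepsilon$. Hence $\mathcal{AW}\le\varepsilon+T\,\mathbf{div}_S/\eta$. Average this inequality, use (10), and let $\varepsilon\to0$.

(ii) If $S'$ is not stable, there are sequences with $\mathcal{AW}(F_n,G_n)\to0$ whose divergences stay bounded away from 0. If $S'$ is stable, Theorem 2 gives $\sigma_n$ with $\mathbf{div}_{S'}(F_{\sigma_n},\lambda)\to0$. But $\mathcal{AW}(F_{\sigma_n},\lambda)\ge1/96$ by Example 2 and Lemma 4. The equivalence fails in both cases. $\square$

*Proof of Theorem 5.* Call *expert* a map that, for some $k$, assigns an element of $\mathcal T$ to each level-$k$ cell of $\mathcal Y^k$. Its forecast $E_n$ is obtained by applying it to $(Y_{n-k+1},\dots,Y_n)$. The finitely many forecasts that would use observations before time 1 may be replaced by a fixed element of $\mathcal T$. There are countably many experts, and we enumerate them.

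With $b$ experts, losses in $[0,1]$ and learning rate $\eta$, randomized exponential weights has expected regret at most $\eta^{-1}\log b+n\eta/8$ after $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Restart this algorithm on successive blocks of length $2^b$, with the first $b$ experts and $\eta=2^{-b/2}$. Run one copy, with loss $S$, on each residue class modulo $T$, so that each loss is observed before it is needed. Given the observations, the randomization errors are independent, centred and bounded. The resulting forecast therefore satisfies, almost surely and for every expert,
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big(S(F_i,\mathbf Y_i)-S(E_i,\mathbf Y_i)\big)\le0 .$$
By (10) and Birkhoff's theorem, $\overline\Delta\le\lim_n\frac1n\sum_{i\le n}\mathbf{div}_S(E_i,F_i^*)$. Hence $\mathbb E[\overline\Delta]\le\mathbb E[\mathbf{div}_S(E_0,F_0^*)]$.

Let $\varepsilon>0$ and enumerate $\mathcal T$. By Theorem 1(ii), there is a first $F\in\mathcal T$ with $\mathbf{div}_S(F,F_0^*)\le\varepsilon$. It is a countably valued measurable function of $(Y_k)_{k\le0}$. So it coincides with $E_0$, for some expert, with probability at least $1-\varepsilon$. Thus $\mathbb E[\overline\Delta]\le2\varepsilon$ for every $\varepsilon$, and $\overline\Delta=0$ almost surely. $\square$

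## References

Backhoff, J., Bartl, D., Beiglböck, M., and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability*, 32:529–550.

Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., and Eder, M. (2020). All adapted topologies are equal. *Probability Theory and Related Fields*, 178:1125–1172.

Bonnier, P., Liu, C., and Oberhauser, H. (2023). Adapted topologies and higher rank signatures. *Annals of Applied Probability*, 33:2136–2175.

Bonnier, P. and Oberhauser, H. (2021). Proper scoring rules, gradients, divergences, and entropies for paths and time series. arXiv:2111.06314.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chambers, C. P. and Lambert, N. S. (2021). Dynamic belief elicitation. *Econometrica*, 89:375–414.

Chou, P. A., Lookabaugh, T., and Gray, R. M. (1989). Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37:31–42.

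Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32:1367–1433.

Györfi, L., Lugosi, G., and Morvai, G. (1999). A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Transactions on Information Theory*, 45:2642–2650.

Kleinberg, R., Paes Leme, R., Schneider, J., and Teng, Y. (2023). U-calibration: Forecasting for an unknown agent. In *Conference on Learning Theory*.

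Modeste, T., Dombry, C., and Fougères, A.-L. Modeling and scoring dynamic probabilistic forecasts. Preprint.

Pflug, G. C. and Pichler, A. (2012). A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22:1–23.

Salvi, C., Lemercier, M., Liu, C., Horvath, B., Damoulas, T., and Lyons, T. (2021). Higher order kernel mean embeddings to capture filtrations of stochastic processes. In *Advances in Neural Information Processing Systems*, 34.

Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics*, 50:665–690.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *International Conference on Machine Learning*.

## A Measurability of the induced scores

A score must be defined on paths to which the forecast gives no mass. We therefore fix versions of the conditional laws.

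For $F\in\mathcal P$ and $x\in\mathcal Y^t$, let $Q_{t,i}^F(x,\cdot)$ be the law under $F$ of $y_{t+1}$, given that $y_{\le t}$ lies in the level-$i$ cell of $x$. If this cell is $F$-null, set $Q^F_{t,i}(x,\cdot)=Q^F_{t,i-1}(x,\cdot)$. Let $Q_t^F(x,\cdot)$ be the weak limit as $i\to\infty$ when it exists, and $Q^F_{t,0}(x,\cdot)$ otherwise. This kernel is jointly Borel in $(F,x)$. By martingale convergence, it is a version of the conditional law. We define $F_x$ by starting from $x$ and applying $Q_t^F,\dots,Q^F_{T-1}$.

*Proof of Lemma 1.* Put $J_T=u$ and
$$J_t(a_{<t},x)=\min_{a_t\in A_t}\int J_{t+1}(a_{\le t},(x,x'))\,Q_t^F(x,dx').$$
Let $\pi^F$ select the first minimizer at each stage. All these functions are jointly Borel in $F$ and their arguments, and in any parameter on which $u$ depends measurably.

Under $F$, the process $J_t$ is a submartingale along any policy and a martingale along $\pi^F$. Hence $\pi^F$ is optimal. From time $t$ on, the kernels of $G$ are also kernels of $G_x$ and of $G(\cdot\mid X\in B)$. If $u$ is idle before $t$, the same argument therefore gives $V_u(G_x)=J_t(x)$ and $V_u(G(\cdot\mid X\in B))=\mathbb E[J_t(X)\mid X\in B]$, where $J_t$ is computed for $G$. This is (1). Identity (2) follows from $J_t(x)=\min_aV_{u_a}(G_x)$. $\square$

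Finally, let $F\in\mathcal T_k$ and $i\ge k$. A level-$i$ cell either contains the centre of the level-$k$ cell in which it lies, or is $F$-null. So $Q_t^F(x,\cdot)=Q^F_{t,k}(x,\cdot)$ for every $x$. If the cost is constant on level-$k$ cells, then so are $J_t$, $\pi^F$ and the induced score, as used in the proof of Theorem 1(ii).
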